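# A sharp threshold for counting communities in stochastic block models with many layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the number of communities $K$ in a multi-layer stochastic block model can be estimated, if the connectivity matrices are unknown and the number of layers $L$ is at least of the order of the number of nodes $n$. We take $K$ fixed, $L=O(n^4)$, layers with many more than $\log n$ edges and non-edges, and standardized differences of edge probabilities of size $O(n^{-3/4}L^{-1/4})$. The answer is governed by an explicit signal-to-noise ratio $\mathsf S$. If $\mathsf S<1$, no test consistently separates all models with the given limiting parameters from Erdős–Rényi layers. If $\mathsf S>1$, a new goodness-of-fit test does so, and for generic or symmetric models its sequential version recovers $K$. The test is valid in finite samples and uses no knowledge of the parameters, but it takes exponential time. We also show that, for given second moments, Gaussian variation across layers is least favorable. This yields the exact minimax constant for generic and planted partition models.

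## 1 Introduction

A multi-layer network records several kinds of relations among the same nodes. The multi-layer stochastic block model (multi-layer SBM) describes it by one partition into $K$ communities and one connectivity matrix per layer. Most clustering methods take $K$ as an input, so $K$ has to be estimated first.

For one layer, sequential goodness-of-fit tests are a standard solution [11, 7], and finite-sample tests have been obtained by universal inference [20]. Qing [17] proposed a multi-layer test based on the cubic trace of the normalized sum of the layers, and later treated directed networks [18]. Arts [1] proved consistency of a penalized likelihood for fixed $L$.

The theory in [17] assumes dense layers, a constant gap in the averaged connectivity matrix, and $L=o(n/\log n)$. Yet the trade network analyzed there has $n=214$ and $L=364$. With that many layers, the connectivity matrices contain at least as many unknowns as the labels, and their signals may cancel in the sum. This paper finds the exact price of not knowing them.

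Cancellation was addressed for clustering by Lei and Lin [12]. Lei, Zhang and Zhu [13] found the orders of the statistical and low-degree computational thresholds, the latter up to logarithms, for two communities with constant relative contrast. Sharp constants are known when the layer parameters are given or few in number [5, 14, 19, 6]. For Gaussian mixtures, the cost of unknown high-dimensional centers is studied in [2, 16]. We know of no sharp threshold for counting, or even detecting, communities with order $n$ or more unknown connectivity matrices. Our contributions are as follows, under Assumptions 1 and 2 below.

- **An exact threshold.** We define a ratio $\mathsf S$ by a finite-dimensional variational formula. Communities can be detected for all models with the given limit if $\mathsf S>1$, and not if $\mathsf S<1$. Community sizes may be unequal, and layers may be very sparse and of different densities.
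- **Counting at the same threshold.** For generic or symmetric models (Assumption 3), all $K$ communities can be counted as soon as $\mathsf S>1$. One estimator achieves this, without consistent label estimates. It is not computationally efficient.
- **The least favorable layers.** Given the second moments of the connectivity matrices, the worst-case ratio is the Gaussian one, which has a log-determinant form.

Several tools are borrowed. We use the free energy formula of Chen, Mourrat and Xia [3] and Lindeberg replacement as in [9, 5]. The truncation of a second moment by posterior overlaps is due to Mossel, Sly and Sohn [15]. Bounding a number of latent classes by the rank of a two-way table comes from mixture models [8, 10].

Section 2 gives the model. Section 3 studies an ideal statistic and states the lower bound. Sections 4 and 5 present the test and the estimator. Section 6 works out two communities, and Section 7 concludes. Proofs are in the appendices.

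## 2 Multi-layer stochastic block model

**Definition 1 (Multi-layer SBM).** Let $\theta\in[K]^n$, and let $B_1,\dots,B_L\in[0,1]^{K\times K}$ be symmetric. The edges $A_{\ell,ij}=A_{\ell,ji}$, for $i<j$ and $\ell\in[L]$, are independent Bernoulli variables with means $B_\ell(\theta_i,\theta_j)$.

We test $H_0:K\le K_0$ against $H_1:K>K_0$. Let $p_\ell$ be the average edge probability in layer $\ell$. Put $v_\ell=\sqrt{p_\ell(1-p_\ell)}$ and $\varepsilon=\sqrt{n/L}$, and define matrices $N_\ell$ by
$$
B_\ell=p_\ell\mathbf 1\mathbf 1^\top+v_\ell\frac{\sqrt{2\varepsilon}}{n}N_\ell. \tag{1}
$$

**Assumption 1.** As $n\to\infty$, we have $\varepsilon\to\beta\in[0,\infty)$, $L=O(n^4)$, and $\min_\ell n^2v_\ell^2/\log n\to\infty$.

The case $\beta>0$ is $L\asymp n$, and $\beta=0$ is $L\gg n$. Most nodes may be isolated in any given layer.

**Assumption 2.** $K$ is fixed, and the community proportions converge to a positive vector $\pi$. The $N_\ell$ are uniformly bounded, and $\frac1{2L}\sum_\ell(\delta_{N_\ell}+\delta_{-N_\ell})$ converges weakly to a law $\mu$.

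Boundedness selects the critical scale, and convergence to some $\mu$ then holds along subsequences. Nothing is assumed about the signs of the $N_\ell$, so their average may vanish. The law $\mu$ is compactly supported, invariant under $N\mapsto-N$, and carried by symmetric matrices with $\pi^\top N\pi=0$. We call any such pair $(\pi,\mu)$ *admissible*.

Throughout, $N,N'$ are independent with law $\mu$, and $\Gamma$ is the covariance matrix of $\operatorname{vec}N$. We write $u_1,\dots,u_K$ for the standard basis and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

## 3 Ideal test statistic and the threshold

Suppose for now that $\pi$, $\mu$ and the $p_\ell$ are known. Let $\rho$ be the law of $n$ independent labels from $\pi$, conditioned on all proportions being within $n^{-1/3}$ of $\pi$. For a labeling $\sigma$ and a pair $e=\{i,j\}$, put
$$
S_e(\sigma,N)=\frac{\sqrt{2\varepsilon}}n\big(N(\sigma_i,\sigma_j)-\bar N(\sigma)\big),
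$$
where $\bar N(\sigma)$ is the average of $N(\sigma_i,\sigma_j)$ over pairs. Define
$$
\Lambda_\ell(\sigma)=\int\prod_e\Big(1+\frac{A_{\ell,e}-p_\ell}{v_\ell}S_e(\sigma,N)\Big)\mu(dN),
\qquad
Z=\sum_\sigma\rho(\sigma)\prod_\ell\Lambda_\ell(\sigma). \tag{2}
$$
Let $\mathbb P_0$ be the law of independent Erdős–Rényi layers with densities $p_\ell$. Then $Z$ is the likelihood ratio of a mixture of multi-layer SBMs to $\mathbb P_0$. The ideal statistic is $T^{\rm ideal}=n^{-1}\log Z$.

Its limit involves two functions of a positive semidefinite $K\times K$ matrix $q$. The first depends only on $\pi$. With $a\sim\pi$ and an independent $g\sim\mathcal N(0,I_K)$, set
$$
\psi(h)=\mathrm{KL}\big(h^{1/2}u_a+g\,\big\|\,g\big),
\qquad
\psi^*(q)=\sup_{h\succeq0}\Big\{\tfrac12\langle q,h\rangle-\psi(h)\Big\}.
$$
Here KL is the Kullback–Leibler divergence between the two laws. The second function depends on the layers. With $G$ a matrix of independent standard normal entries, set
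$$
\xi(q)=\begin{cases}
\beta^{-2}\,\mathrm{KL}\big(\sqrt\beta\,q^{1/2}Nq^{1/2}+G\,\big\|\,G\big),&\beta>0,\\[2pt]
\frac14\,\mathbb E\langle N,qN'q\rangle^2,&\beta=0.
\end{cases}
$$
The signal-to-noise ratio is
$$
\mathsf S=\sup\big\{\xi(q)/\psi^*(q):\ q\succeq0,\ \psi^*(q)>0\big\}. \tag{3}
$$
It is finite by Lemma 2.

**Lemma 1.** Under Assumptions 1 and 2, $T^{\rm ideal}\to\max_{q\succeq0}\{\xi(q)-\psi^*(q)\}$ in probability. The limit is positive if and only if $\mathsf S>1$.

A zero limit alone would not exclude a consistent test. The next theorem does.

**Theorem 1 (Impossibility below the threshold).** Let $L$ and $(p_\ell)$ satisfy Assumption 1, and let $(\pi,\mu)$ be admissible with $\mathsf S<1$. For any tests $\varphi_n$ with $\mathbb E_0\varphi_n\to0$, there is a sequence of models with densities $p_\ell$, satisfying Assumption 2 with limit $(\pi,\mu)$, under which $\mathbb E\varphi_n\to0$.

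If also $N\pi=0$ almost surely, then for arbitrary tests there is such a sequence with $\mathbb E\varphi_n\le\mathbb E_0\varphi_n+o(1)$.

## 4 Proposed test statistic and its theoretical properties

The ideal statistic uses unknown parameters and only addresses $K_0=1$. We therefore use (2) just to produce a list of candidate node scores. Fresh layers turn each candidate into two independent colorings of held-out nodes. Under $H_0$, the expected table of the two colorings has rank at most $K_0$, however poor the candidate is.

For each $k$, enumerate the sign-invariant laws on symmetric $k\times k$ matrices that have finitely many rational atoms and rational weights. A *working pair* $(\pi',\mu')$ consists of a positive probability vector in $n^{-1}\mathbb Z^k$ and one of the first $n$ of these laws.

**Algorithm 1 (Candidate scores).** The inputs are the network and integers $2\le k\le n$, $3\le J\le n$, $1\le m\le n$.

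1. Split the nodes at random into $V_0,V_1,V_2$, with $|V_0|=|V_2|=\lfloor n/J\rfloor$. Split the layers at random into $\mathcal L_0,\mathcal L_1,\mathcal L_2$, with $|\mathcal L_1|=|\mathcal L_2|=\lfloor L/J\rfloor$.
2. Let $\hat p_\ell$ be the edge density of layer $\ell$ inside $V_0$, and let $\hat v_\ell=\sqrt{\hat p_\ell(1-\hat p_\ell)}$.
3. For each working pair, form (2) for the subnetwork with nodes $V_1$ and layers $\mathcal L_0$, using $\pi',\mu',\hat p_\ell,\hat v_\ell$. Draw $2^m$ independent labelings with probabilities proportional to the terms of $Z$. If these terms do not define a distribution, use constant labelings.
4. Output the list $\mathcal Z$ of all vectors $z_i=\sum_{r=1}^k\phi_r(\sigma^r_i)$, $i\in V_1$. Here $\sigma^1,\dots,\sigma^k$ are any of the draws, and each $\phi_r$ takes values in $[-1,1]\cap n^{-1}\mathbb Z$.

Fix $z\in\mathcal Z$, and let $\overline{zz}$ be the average of $z_iz_j$ over pairs in $V_1$. For $b\in\{1,2\}$ and $i\in V_0\cup V_2$, define
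$$
w_\ell=\frac1{n\hat v_\ell}\sum_{\{j,j'\}\subset V_1}A_{\ell,jj'}(z_jz_{j'}-\overline{zz}),
\qquad
U_i^b=\frac1{\sqrt{nL}}\sum_{\ell\in\mathcal L_b}\frac{w_\ell}{\hat v_\ell}\sum_{j\in V_1}z_jA_{\ell,ij}. \tag{4}
$$
Undefined ratios are read as zero. The estimated weights $w_\ell$ are what prevents cancellation across layers.

Cut the real line at $1,\dots,k-1$. The $b$-th color of $i\in V_2$ is the interval containing $U_i^b-|V_0|^{-1}\sum_{j\in V_0}U_j^b$. Let $M(z)$ be the $k\times k$ table of relative frequencies of the two colors on $V_2$. Write $s_r$ for the $r$-th largest singular value, with $s_r=0$ for $r>k$. The test statistic is
$$
T(K_0)=\max_{k,J,m}\ \max_{z\in\mathcal Z}\Big\{\sqrt{|V_2|}\,s_{K_0+1}(M(z))-1-\sqrt{\log|\mathcal Z|+3\log n}\Big\}. \tag{5}
$$

**Theorem 2 (Finite-sample null bound).** For every multi-layer SBM with $n\ge3$ and at most $K_0$ communities, and every $x\ge0$,
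$$\mathbb P(T(K_0)>x)\le e^{-x^2}.$$

To count all communities we need one more condition. For sets $C,C'\subset[K]$, write
$$N(a,C)=\sum_{c\in C}\pi_cN(a,c),\qquad N(C',C)=\sum_{a\in C'}\pi_aN(a,C).$$
Call a partition of $[K]$ *closed* if
$$
\mathbb E\big[(N(a,C)-N(a',C))\,N(C',C'')\big]=0 \tag{6}
$$
whenever $a,a'$ lie in one class and $C,C',C''$ are classes.

**Assumption 3.** At least one of the following holds.

(i) No partition with between $2$ and $K-1$ classes is closed.

(ii) The pair $(\pi,\mu)$ is invariant under all permutations of the communities.

Condition (i) always holds when $K=2$. For every $K$ it holds for almost every $\Gamma$, since for each such partition (6) is a nonzero linear constraint on $\Gamma$. Condition (ii) covers planted partitions with equal community sizes.

**Theorem 3 (Power above the threshold).** Suppose Assumptions 1 and 2 hold and $\mathsf S>1$. Then $\mathbb P(T(1)>\log n)\to1$. If Assumption 3 also holds, then $\mathbb P(T(K_0)>\log n)\to1$ for every $K_0<K$.

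## 5 Sequential testing algorithm and its optimality in the estimation of $K$

We use the stopping rule of [17] with the new statistic.

**Algorithm 2.** For $K_0=1,2,\dots$, compute $T(K_0)$. Return the first $K_0$ with $T(K_0)\le\log n$ as $\hat K$.

**Theorem 4 (Sharp threshold).** For every multi-layer SBM with $n\ge3$, $\mathbb P(\hat K>K)\le e^{-\log^2n}$. Under Assumption 1, the following hold for admissible $(\pi,\mu)$.

1. If $\mathsf S>1$ and Assumption 3 holds, then $\mathbb P(\hat K=K)\to1$ for every sequence of models satisfying Assumption 2.
2. If $\mathsf S<1$, any estimator that equals $1$ with probability tending to one under $\mathbb P_0$ also does so under some sequence satisfying Assumption 2.

The ratio $\mathsf S$ depends on the whole law $\mu$. Its worst case given $\Gamma$ is explicit. Let $\Gamma_q$ be the covariance matrix of $\operatorname{vec}(q^{1/2}Nq^{1/2})$, and put
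$$
\xi_\Gamma(q)=\operatorname{tr}\chi_\beta(\Gamma_q),
\qquad
\chi_\beta(x)=\frac{\beta x-\log(1+\beta x)}{2\beta^2},
\qquad
\chi_0(x)=\frac{x^2}4.
$$
Define $\mathsf S_\Gamma$ by (3) with $\xi_\Gamma$ in place of $\xi$. Let $\mathcal C(\pi,\Gamma)$ be the class of model sequences with proportions tending to $\pi$, bounded $N_\ell$, and $L^{-1}\sum_\ell\operatorname{vec}N_\ell(\operatorname{vec}N_\ell)^\top\to\Gamma$.

**Theorem 5 (Minimax constant).** Let Assumption 1 hold. The infimum of $\mathsf S$ over admissible $\mu$ with covariance $\Gamma$ is $\mathsf S_\Gamma$. Moreover:

1. Suppose $\mathsf S_\Gamma>1$. Suppose also that $\Gamma$ satisfies Assumption 3(i), or that $\pi$ is uniform and the range of $\Gamma$ is spanned by $KI-\mathbf1\mathbf1^\top$. Then $\hat K$ is consistent for every sequence in $\mathcal C(\pi,\Gamma)$.
2. If $K\ge2$ and $\mathsf S_\Gamma<1$, no estimator is consistent both under $\mathbb P_0$ and for every sequence in $\mathcal C(\pi,\Gamma)$.

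## 6 An example with two communities

Take two communities of equal size, with probabilities $a_\ell$ within and $b_\ell$ between. As in [13], the signs of $a_\ell-b_\ell$ are unknown. Put
$$
t=\frac n4\sum_\ell\frac{(a_\ell-b_\ell)^2}{p_\ell(1-p_\ell)}.
$$
For a fixed number of layers with diverging degrees, the threshold is $t=1$ [5, 14]. For $g\sim\mathcal N(0,1)$, let
$$
r(\tau)=\mathbb E\tanh(\tau+\sqrt\tau g),
\qquad
I(\tau)=\tfrac\tau2(1+r(\tau))-\mathbb E\log\cosh(\tau+\sqrt\tau g).
$$

**Corollary 1.** Under Assumption 1, with bounded $N_\ell$ and $\varepsilon t/2\to\vartheta$, Theorem 5 applies with
$$
\mathsf S_\Gamma=\sup_{\tau>0}\frac{\chi_\beta(\vartheta r(\tau)^2)}{I(\tau)}.
$$
In particular, when $L\gg n$ the threshold is
$$
t\sim4\sqrt{L/n}\ \inf_{\tau>0}\frac{\sqrt{I(\tau)}}{r(\tau)^2}.
$$

Up to normalization, the last constant is the detection threshold of the order-four Rademacher spiked tensor [4].

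## 7 Conclusion

With order $n$ or more unknown connectivity matrices, and under Assumptions 1 and 2, communities become detectable at $\mathsf S=1$. For generic or symmetric models they can all be counted from that point on.

Several questions remain. When Assumption 3 fails, as it can for hierarchical models, we have found the detection threshold but not the threshold for the full count. We have not treated $\mathsf S=1$ or growing $K$. Finally, Algorithm 1 takes exponential time, and [13] suggests that this cannot always be avoided.

## Appendix A Proofs of theoretical results

Lemmas 2–4 are proved in Appendix B. Constants $C,c$ may change from line to line. We write $\nu(F)=\int F\,d\nu$ and
$$
R(\sigma,\sigma')=\frac1n\sum_iu_{\sigma_i}u_{\sigma'_i}^\top,
\qquad
\kappa(R)=\mathbb E\langle N,RN'R^\top\rangle^2,
$$
$$
f(h)=\max_{q\succeq0}\big\{\tfrac12\langle q,h\rangle+\xi(q)-\psi^*(q)\big\}.
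$$
Let $D$ be the covariance matrix of $\operatorname{diag}(\pi)^{1/2}N\pi$.

### A.1 Proof of Lemma 1

Convergence is Lemma 4 with the true parameters. By Lemma 2(a), $\xi$ vanishes where $\psi^*$ does. Hence $f(0)>0$ exactly when $\mathsf S>1$. ∎

### A.2 Proof of Theorem 1

Draw $\theta\sim\rho$ and independent $N_\ell\sim\mu$, and give edge $e$ of layer $\ell$ the probability $p_\ell+v_\ell S_e(\theta,N_\ell)$. Since $\bar N_\ell(\theta)=o(1)$ uniformly, these models have densities $p_\ell$ and satisfy Assumption 2 almost surely. Their mixture $\bar{\mathbb P}$ has density $Z$ with respect to $\mathbb P_0$.

For $\sigma,\sigma'$ in the support of $\rho$, put $R=R(\sigma,\sigma')$ and
$$
b=\varepsilon^{-1}\sum_eS_e(\sigma,N)S_e(\sigma',N')
=\langle N,RN'R^\top\rangle-\bar N(\sigma)\bar N'(\sigma')+O(1/n).
$$
We have $\mathbb E_0\Lambda_\ell(\sigma)\Lambda_\ell(\sigma')=\mathbb E\prod_e(1+S_eS'_e)$. Sign invariance therefore gives
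$$
\mathbb E\cosh(\varepsilon b)-C\varepsilon^2/n^2
\le\mathbb E_0\Lambda_\ell(\sigma)\Lambda_\ell(\sigma')
\le\mathbb E\cosh(\varepsilon b). \tag{7}
$$

**Step 1: Two posterior samples have small $\kappa(R)$.** Choose $\lambda>1$ with $\lambda\mathsf S<1$. Append $\lceil(\lambda-1)L\rceil$ layers of density $1/2$, generated by the same rule with the same $\varepsilon$. In the scaling (1), this replaces $\beta$ by $\beta/\sqrt\lambda$ and $N$ by $\lambda^{1/4}N$. Thus $\xi$ becomes $\lambda\xi$, and $\max(\lambda\xi-\psi^*)=0$.

Given the parameters, the expected log-likelihood ratio of the enlarged network is at most $Cn$ by Lemma 3. It is almost surely $o(n)$ by Lemma 4. So the enlarged mixture has divergence $o(n)$ from Erdős–Rényi layers.

Let $\hat\rho$ be the posterior of $\theta$ given the original layers. Given those layers, each new layer has density $1+g$ relative to its null law, where $g=\hat\rho(\Lambda)-1$. Divergence from a product measure is superadditive, so
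$$
\bar{\mathbb E}\,\mathbb E_0[(1+g)\log(1+g)]=o(n/L)=o(\varepsilon^2),
$$
where $\mathbb E_0$ acts on the new layer. Now use $(1+g)\log(1+g)-g\ge g^2/(2+2|g|)$, Cauchy–Schwarz and Lemma 3:
$$
\mathbb E_0[(1+g)\log(1+g)]
\ge\frac{(\mathbb E_0g^2)^2}{2\,\mathbb E_0[g^2+|g|^3]}
\ge\frac{(\mathbb E_0g^2)^2}{C\varepsilon^2}.
$$
By (7), $\mathbb E_0g^2\ge\frac{\varepsilon^2}2\big(\hat\rho^{\otimes2}(\kappa(R))-o(1)\big)$. Hence $\hat\rho^{\otimes2}(\kappa(R))\to0$ in probability. For some $\delta_n\to0$, the event
$$
\mathcal A=\big\{\hat\rho^{\otimes2}(\kappa(R)\le\delta_n)\ge1-\delta_n\big\}
$$
therefore satisfies $\bar{\mathbb P}(\mathcal A)\to1$.

**Step 2: The truncated second moment.** By the definition of $\mathcal A$, (7), and $\cosh x\le1+x^2e^{|x|}/2$,
$$
\mathbb E_0[Z^2\mathbf 1_{\mathcal A}]
\le\frac1{1-\delta_n}\,\rho^{\otimes2}\Big(\exp\big\{\tfrac n2\mathbb E[b^2e^{\varepsilon|b|}]\big\}\mathbf 1\{\kappa(R)\le\delta_n\}\Big). \tag{8}
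$$
Let $\Delta_{ac}=(R_{ac}-\pi_a\pi_c)/\sqrt{\pi_a\pi_c}$. For unconditioned labels, $\Delta$ is an average of independent bounded centered matrices with covariance at most the identity. The conditioning in $\rho$ increases probabilities by a factor of at most $1+o(1)$.

Lemma 2(b) gives $4\|D\|_{\rm op}^2<1$. Fix $c_1,c_2$ with $4\|D\|_{\rm op}^2<c_1<c_2<1$. Bernstein's inequality on a fine net of the unit sphere shows that, for small $r_0$,
$$
\rho^{\otimes2}(\|\Delta\|_F\ge r)\le Ce^{-c_2nr^2/2},\qquad 0\le r\le r_0. \tag{9}
$$
The integrand in (8) is $e^{o(n)}$, so the region $\|\Delta\|_F>r_0$ contributes $o(1)$. On the remaining region, $\pi^\top N\pi=0$ gives
$$
b=2(N\pi)^\top(R-\pi\pi^\top)(N'\pi)+O(\|\Delta\|_F^2+1/n).
$$
The first term has second moment $4\operatorname{tr}(D\Delta D\Delta^\top)$. For small $r_0$, the exponent in (8) is therefore at most $c_1n\|\Delta\|_F^2/2+C$. By (9), $\mathbb E_0[Z^2\mathbf 1_{\mathcal A}]\le C$.

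**Step 3: Conclusion.** Cauchy–Schwarz gives
$$\bar{\mathbb E}\varphi_n\le\bar{\mathbb P}(\mathcal A^c)+(C\,\mathbb E_0\varphi_n)^{1/2}\to0.$$
With prior probability tending to one, the symmetrized empirical law of the layers is within $o(1)$ of $\mu$. Choose parameters in this event whose power is at most the average power over the event.

If $N\pi=0$, the exponent in (8) is at most $Cn\|\Delta\|_F^4+C/n$, which tends to zero in probability. By (9), the integrand is uniformly integrable on $\{\|\Delta\|_F\le r_0\}$. Thus $\mathbb E_0[Z^2\mathbf 1_{\mathcal A}]\le1+o(1)$, while $\mathbb E_0[Z\mathbf 1_{\mathcal A}]\to1$. It follows that $\mathbb E_0|Z-1|\to0$, which gives the second claim. ∎

### A.3 Proof of Theorem 2

Fix $(k,J,m)$. Condition on everything except the edges between $V_2$ and $V_1$ in $\mathcal L_1\cup\mathcal L_2$. This fixes $\mathcal Z$, the weights in (4), and the centering.

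For each $z$, all $2|V_2|$ colors are then independent, and the law of a color depends only on $b$ and $\theta_i$. Hence $\mathbb EM(z)$ has rank at most $K_0$, and
$$s_{K_0+1}(M)\le\|M-\mathbb EM\|_F.$$
This norm has mean at most $|V_2|^{-1/2}$. One node changes it by at most $\sqrt2/|V_2|$. McDiarmid's inequality gives
$$
\mathbb P\big(\sqrt{|V_2|}\,s_{K_0+1}(M)>1+y\big)\le e^{-y^2}.
$$
Take $y=x+\sqrt{\log|\mathcal Z|+3\log n}$, and sum over $z$ and the at most $n^3$ triples. ∎

### A.4 Proof of Theorem 3

**Step 1: The training network.** Take $k=K$. In its own scaling (1), the subnetwork $(V_1,\mathcal L_0)$ has limits $\beta$, $\pi$ and the law $\mu_J$ of $(1-2/J)N$. Some $q$ has $\xi(q)>\psi^*(q)$, and by continuity this persists for $\mu_J$ when $J$ is large. Fix such a $J$. Assumption 3 is unaffected by this rescaling.

With probability tending to one, each part of the random split has proportions within $o(1)$ of $\pi$, or symmetrized layer law within $o(1)$ of $\mu$. Bernstein's inequality also gives
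$$|\hat p_\ell-p_\ell|\le Cv_\ell\sqrt{\log n}/n\quad\text{for all }\ell.$$
It suffices to argue conditionally on an arbitrary sequence of such splits and estimates. It also suffices to show that every subsequence has a further subsequence along which the claim holds.

Choose working pairs that approximate $(\pi,\mu_J)$ as in Appendix B.3. Let $\hat\rho$ be the sampling distribution in Algorithm 1. Write $n_1=|V_1|$, and write $\hat\rho(\mathcal U)$ for the mass of $\{R(\theta,\sigma)\in\mathcal U\}$, with $R$ computed on $V_1$. In Step 2, $f$ and the space $W$ of Lemma 2(c) refer to $(\pi,\mu_J)$.

**Step 2: The list contains a good score.** Call $R$ *reachable* if $n^{-1}\log\hat\rho(\mathcal U)\to0$ in probability for every neighborhood $\mathcal U$ of $R$.

Let $q$ maximize $\xi-\psi^*$, and let $y$ be a unit vector with $4c:=y^\top qy>0$. Let $\mathcal U_y$ be the set of probability matrices with $y^\top Ry\ge c$. Since $f(\tau yy^\top)\ge f(0)+2c\tau$, Lemma 4 gives, for each $\tau>0$,
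$$
e^{n_1(2c\tau-o_P(1))}\le\hat\rho\big(e^{n_1\tau y^\top Ry}\big)\le e^{n_1c\tau}+e^{n_1\tau}\hat\rho(\mathcal U_y).
$$
As $\tau$ is arbitrary, $n^{-1}\log\hat\rho(\mathcal U_y)\to0$ in probability.

Cover $\mathcal U_y$ by finitely many balls of radius $1/r$ centered in it. By Lemma 4, the normalized log-mass of each ball is either $-\infty$ or concentrated around its mean. Along a subsequence, one fixed ball therefore has normalized log-mass tending to zero. Diagonalize over $r$ and take a limit point of the centers. This gives a reachable $R$ with $y^\top Ry\ge c$.

Start from the span of $\pi$. If the current span does not contain $W$, choose $y$ orthogonal to it but not to $W$. Then $y^\top qy>0$ for some maximizer $q$, and adding $Ry$ raises the dimension. After at most $K-1$ steps the span contains $W$. Also $\pi=R\mathbf 1$ for any reachable $R$. So, along a subsequence, every element of $W$ has the form $\sum_{r\le K}R_r\phi_r$ with reachable $R_r$.

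Take $x\in W$ from Lemma 2(c). The vector $d(x)=\mathbb E[(x^\top Nx)Nx]$ has $K'\ge2$ distinct coordinates, and $K'=K$ under Assumption 3. Scale $x$ down so that $x=(1-2/J)\sum_rR_r\phi_r$ with $\|\phi_r\|_\infty\le1$.

Let $m=\lceil\eta n\rceil$ for a fixed $\eta\in(0,1)$. With probability tending to one, the $2^m$ draws hit any given neighborhood of each $R_r$. Hence some $z\in\mathcal Z$, determined by $\theta$ and the draws, satisfies
$$
x_n:=\frac1n\sum_{j\in V_1}z_ju_{\theta_j}\to x\quad\text{in probability.}
$$
Note that $x$ does not depend on $\eta$, and that $\log|\mathcal Z|\le K\eta n+O(\log n)$.

**Step 3: The table has rank $K'$.** Given $z$, the $w_\ell$ for $\ell\in\mathcal L_1\cup\mathcal L_2$ are independent with bounded fourth moments. Uniformly in $\ell$,
$$
\mathbb Ew_\ell=\sqrt{\varepsilon/2}\,\big(x^\top N_\ell x+o_P(1)\big),
\qquad
\operatorname{Var}w_\ell=\frac{1+o(1)}{n^2}\sum_{\{j,j'\}}(z_jz_{j'}-\overline{zz})^2.
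$$
Since $x^\top Nx$ is not almost surely zero, Cauchy–Schwarz bounds this variance away from zero. Also $n^{-1}\sum_j z_j^2\ge\|x_n\|^2$.

Now condition on the $w_\ell$. The $U_i^b$ are independent. Their variances equal $\varsigma_n^2+o_P(1)$, where $\varsigma_n$ does not depend on $i$ or $b$ and lies in a compact subset of $(0,\infty)$ that does not depend on $\eta$. Their Lyapunov ratios are $O_P\big((nL\min_\ell v_\ell^2)^{-1/2}\big)=o_P(1)$, so they are asymptotically normal. Apart from a term common to all nodes, the mean for $\theta_i=a$ is
$$
\sqrt{\frac{2\varepsilon}{nL}}\sum_{\ell\in\mathcal L_b}\frac{v_\ell}{\hat v_\ell}\,w_\ell\,(N_\ell x_n)_a=\frac{d_a(x)}J+o_P(1).
$$
Here we used $\varepsilon/\sqrt{nL}=1/L$, and the fact that the left side has variance $O(\varepsilon/n)$ given $z$. Centering over $V_0$ removes the common term. Therefore
$$
M(z)=\sum_a\pi_aF_aF_a^\top+o_P(1),
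$$
where $F_a$ lists the masses that $\mathcal N\big((d_a-\pi^\top d)/J,\varsigma_n^2\big)$ gives to the $K$ intervals.

The $K'$ distinct vectors $F_a$ are linearly independent. Indeed, a nonzero combination of $K'$ normal densities with equal variances has at most $K'-1$ zeros, so it cannot integrate to zero on all $K$ intervals. By compactness, $s_{K'}(M(z))\ge c_*$ with probability tending to one, where $c_*>0$ does not depend on $\eta$. For $K_0<K'$,
$$
T(K_0)\ge c_*\sqrt{\lfloor n/J\rfloor}-1-\sqrt{K\eta n+O(\log n)}.
$$
For small $\eta$, this eventually exceeds $\log n$. ∎

### A.5 Proofs of Theorems 4 and 5

Theorem 4 follows from Theorems 1–3. For its second part, use the test that rejects when the estimator differs from $1$.

For Theorem 5, Lemma 2(b) gives $\mathsf S\ge\mathsf S_\Gamma$, with equality when $\beta=0$. Let $\beta>0$, and let $N^G$ be Gaussian with covariance $\Gamma$. Replace each of its standardized principal coordinates by its conditional mean given a fine finite symmetric partition of the line. The result has covariance $\gamma^{-2}\Gamma$, with $\gamma>1$ arbitrarily close to one. Multiply it by $\gamma$ to obtain an admissible $N$ with covariance $\Gamma$. This $N$ is a conditional expectation of $\gamma N^G$.

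Let $\Phi$ be the log-density ratio of $\sqrt\beta q^{1/2}Nq^{1/2}+G$ to $G$. It is convex, being the logarithm of a mixture of exponentials. Jensen's inequality and the variational formula for KL give
$$
\beta^2\xi(q)=\mathbb E\Phi\big(\sqrt\beta q^{1/2}Nq^{1/2}+G\big)
\le\mathbb E\Phi\big(\gamma\sqrt\beta q^{1/2}N^Gq^{1/2}+G\big)
\le\beta^2\xi_{\gamma^2\Gamma}(q).
$$
Since $\chi_\beta(x)/x^2$ is nonincreasing, $\mathsf S\le\gamma^4\mathsf S_\Gamma$. This identifies the infimum, and part 2 follows from Theorem 4.

For part 1, every subsequence of a sequence in $\mathcal C(\pi,\Gamma)$ has a further subsequence satisfying Assumption 2. Its limit has covariance $\Gamma$, so it satisfies $\mathsf S>1$ and Assumption 3. Apply Theorem 4. ∎

### A.6 Proof of Corollary 1

Let $y=(1,-1)^\top$. Then $N=c\,yy^\top$ with $\mathbb Ec^2=\vartheta$, so $\xi_\Gamma(q)=\chi_\beta\big(\vartheta(y^\top qy)^2\big)$. Also $\psi(\tau yy^\top)=\mathbb E\log\cosh(\tau+\sqrt\tau g)-\tau/2$.

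If $y^\top qy=r(\tau)$, choosing $h=\tau yy^\top$ gives $\psi^*(q)\ge I(\tau)$. Equality holds at $q=2\nabla\psi(\tau yy^\top)$. The value $y^\top qy=1$ is covered by the limit $\tau\to\infty$, and larger values have $\psi^*=\infty$. ∎

## Appendix B Useful theoretical results

### B.1 Two known results

**Fact 1** ([3], equation (2.2) and the proof of Lemma 2.3). Let $u$ be a bounded random vector, and let $\psi_u(h)=\mathrm{KL}(h^{1/2}u+g\,\|\,g)$ with $g$ standard normal. Let $\hat u$ and $\Sigma$ be the posterior mean and covariance of $u$. Then $\psi_u$ is convex and $C^1$ on $h\succeq0$, with $2\nabla\psi_u=\mathbb E\hat u\hat u^\top$. The derivative of $2\nabla\psi_u$ in direction $h'$ is $\mathbb E[\Sigma h'\Sigma]$.

**Fact 2** ([3], Theorem 1.1 and Remark 1.2, with their $2h$ written as $h$). Let $X$ be a random matrix with $m$ rows, a fixed number of columns and bounded entries. Fix an order $k$ and a coupling matrix $\mathsf A$. Observe
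$$\sqrt{2t/m^{k-1}}\,X^{\otimes k}\mathsf A\qquad\text{and}\qquad Xh^{1/2}$$
in independent standard Gaussian noise, and let $mF_m(t,h)$ be the log-likelihood ratio against pure noise. Suppose that $\mathbb EF_m(0,\cdot)$ converges to a $C^1$ function $\Psi$, and that $\mathbb E\sup|F_m-\mathbb EF_m|^2\to0$ on compact sets. Then, locally uniformly,
$$
\mathbb EF_m(t,h)\to\sup_{q\succeq0}\big\{\tfrac12\langle q,h\rangle+t\langle\mathsf A\mathsf A^\top,q^{\otimes k}\rangle-\Psi^*(q)\big\}.
$$

The concentration hypothesis holds whenever the rows of $X$ are independent. The Gaussian Poincaré and Efron–Stein inequalities give pointwise variance $O(1/m)$. After a fixed quadratic is added, $F_m$ is convex in $(\sqrt t,h^{1/2})$, which makes the concentration locally uniform.

### B.2 The variational problem

Write $\mathcal Q=2\nabla\psi$. By Fact 1,
$$\psi^*(\mathcal Q(h))=\tfrac12\langle\mathcal Q(h),h\rangle-\psi(h).$$
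Also $\psi^*$ is lower semicontinuous, and it is infinite unless $q\preceq\operatorname{diag}(\pi)$. So the maximum defining $f$ is attained.

The function $\xi$ is $C^1$, with
$$
y^\top\nabla\xi(q)\,y=
\begin{cases}
\beta^{-1}\,\mathbb E\|q^{1/2}\hat Ny\|^2,&\beta>0,\\[2pt]
\big\|\mathbb E[(q^{1/2}Ny)\otimes(q^{1/2}Nq^{1/2})]\big\|^2,&\beta=0,
\end{cases} \tag{10}
$$
where $\hat N=\mathbb E[N\mid\sqrt\beta q^{1/2}Nq^{1/2}+G]$. In particular, $\xi$ is nondecreasing.

**Lemma 2.** Let $(\pi,\mu)$ be admissible.

(a) $\xi\le C\psi^*$.

(b) $\xi\ge\xi_\Gamma$, and $\mathsf S\ge4\|D\|_{\rm op}^2$.

(c) Suppose $\mathsf S>1$. Let $W$ be the span of $\pi$ and the ranges of all maximizers of $\xi-\psi^*$. For some $x\in W$, the vector $d(x)=\mathbb E[(x^\top Nx)Nx]$ is not constant. Under Assumption 3, $x$ can be chosen so that all coordinates of $d(x)$ differ.

*Proof.* (a) We may assume $q\preceq\operatorname{diag}(\pi)$. Let $E$ be the positive part of $q-\pi\pi^\top$. Since $\psi(h)\le\frac12\pi^\top h\pi+C\|h\|^2$, taking $h=cE$ gives $\psi^*(q)\ge c'\|E\|^2$. Bounding KL by $\chi^2$ gives $\xi\le C\kappa$ on bounded sets. Hence
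$$\xi(q)\le\xi(\pi\pi^\top+E)\le C\|E\|^2.$$

(b) For $\beta=0$, we have $\kappa(q)=\operatorname{tr}\Gamma_q^2$, so $\xi=\xi_\Gamma$. For $\beta>0$, the inequality holds because the Gaussian law maximizes entropy for a given covariance.

If $D\ne0$, let $w$ be a unit top eigenvector of $D$, and put $y_a=w_a/\sqrt{\pi_a}$. Then $\pi^\top y=0$. By Fact 1, $q=\mathcal Q(\tau yy^\top)$ satisfies
$$
q=\pi\pi^\top+\tau\operatorname{diag}(\pi)yy^\top\operatorname{diag}(\pi)+o(\tau),
\qquad
\psi^*(q)\sim\tau^2/4.
$$
Thus $\xi_\Gamma(q)\sim\kappa(q)/4\sim\tau^2\|D\|_{\rm op}^2$. Let $\tau\to0$.

(c) Put $P(x)=\mathbb E(x^\top Nx)^2$, so that $\nabla P=4d$. A maximizer has $\xi(q)>0$, so $P$ is not identically zero on $W$. If $d(x)$ were a multiple of $\mathbf 1$ throughout $W$, we would have $P(x)=P((\mathbf 1^\top x)\pi)=0$ on $W$. This proves the first claim.

We next show that Assumption 3 implies
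$$
W=\mathbb R^K,\qquad \mu\big(N(u_a-u_{a'})\ne0\big)>0\quad\text{for all }a\ne a'. \tag{11}
$$
Under (ii), $W$ is permutation invariant and strictly contains $\mathbb R\mathbf 1$, so $W=\mathbb R^K$. If two columns of $N$ agreed almost surely, all would, and $N$ would vanish.

Under (i), let $q_\tau$ attain $f(\tau I)$, and put $h_\tau=\tau I+2\nabla\xi(q_\tau)\succ0$. Move from $q_\tau$ toward $\mathcal Q(h_\tau)$. Optimality and convexity of $\psi^*$ give
$$\tfrac12\langle q_\tau,h_\tau\rangle-\psi^*(q_\tau)\ge\psi(h_\tau).$$
So the interior point $h_\tau$ attains the supremum defining $\psi^*(q_\tau)$, and $q_\tau=\mathcal Q(h_\tau)$. Letting $\tau\to0$ along a subsequence gives a maximizer $q=\mathcal Q(h)$ of $\xi-\psi^*$, with $h=2\nabla\xi(q)$.

Put $a,a'$ in one class when $h(u_a-u_{a'})=0$. In the channel defining $\psi(h)$, the posterior vector is proportional to $\pi$ on each class. Up to a common factor, the class weights are distinct exponential functions of the observation, so they are linearly independent. The range of $q$ is therefore spanned by the restrictions of $\pi$ to the classes.

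For $y=u_a-u_{a'}$ within a class, (10) vanishes. This implies
$$\mathbb E[(q^{1/2}Ny)\otimes(q^{1/2}Nq^{1/2})]=0.$$
For $\beta>0$, the reason is that $q^{1/2}Ny$ has conditional mean zero given the observation, and so is uncorrelated with it. Thus the partition is closed. It has more than one class, since $\xi(q)>0$. By (i) all classes are singletons. So $q$ has full rank, and (10) is positive for every $y=u_a-u_{a'}$. This proves (11).

Finally, suppose $y^\top d\equiv0$ for some $y=u_a-u_{a'}$. Then $P(x+\tau y)=P(x)$ for all $x$ and $\tau$. This forces $Ny=0$ almost surely, contrary to (11). So each $d_a-d_{a'}$ is a nonzero polynomial, and a generic $x$ works. ∎

### B.3 The contribution of one layer

In the rest of this appendix, the data follow a deterministic sequence of models (1) satisfying Assumptions 1 and 2 with admissible $(\pi,\mu)$. The $p_\ell$ need not be the exact averages. We allow (2) to be formed with deterministic working parameters of the following kind:

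- $|\hat p_\ell-p_\ell|\le Cv_\ell\sqrt{\log n}/n$;
- $\pi'=\pi+O(1/n)$;
- $\mu'$ is sign invariant, and arises from $\mu$ by moving mass a uniform distance $o(1)$ and then multiplying weights by factors that are uniformly $1+o(1)$.

Fix $\ell$. Put $Y_e=(A_{\ell,e}-\hat p_\ell)/\hat v_\ell$ and $a_e=\mathbb EY_e$. Uniformly over layers and the supports of $\rho$ and $\mu'$,
$$
|S_e|\le C\sqrt\varepsilon/n,\qquad |Y_e|=o(n),\qquad a_e=O(\sqrt{\log n}/n),\qquad \mathbb EY_e^2=1+o(1).
$$
Since $\sum_eS_e=0$ and $\bar N(\sigma)=o(1)$, we also have
$$
\begin{aligned}
\sum_ea_eS_e(\sigma,N)&=\varepsilon\langle N_\ell,RNR^\top\rangle+o(\varepsilon),&&R=R(\theta,\sigma),\\
\sum_eS_e(\sigma,N)S_e(\sigma',N')&=\varepsilon\langle N,RN'R^\top\rangle+o(\varepsilon),&&R=R(\sigma,\sigma').
\end{aligned} \tag{12}
$$

**Lemma 3.** Let $\nu$ be any probability measure on the support of $\rho$, and let $g=\nu(\Lambda_\ell)-1$. Then $\mathbb E(1+g)\le e^{C\varepsilon^2}$ and $\|g\|_{L^4}\le C\varepsilon$. Moreover, $\log(1+g)\ge-V$ for a variable $V\ge0$ with $\|V\|_{L^4}\le C\varepsilon$.

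*Proof.* Sign invariance gives $\mathbb E\Lambda_\ell\le\int\cosh(\sum_e a_eS_e)\,d\mu'\le e^{C\varepsilon^2}$.

Let $F(\zeta)=\prod_e(1+\zeta Y_eS_e)$, and choose $r=C_0\varepsilon^{-1/2}\ge2$. For complex $|\zeta|=r$, each $\zeta Y_eS_e$ is $o(1)$, so
$$
\mathbb E|F(\zeta)|^4\le\exp\Big(4r\Big|\sum_e a_eS_e\Big|+Cr^2\sum_e S_e^2\Big)\le C.
$$
By Cauchy's formula, the $j$-th coefficient of $F$ has $L^4$ norm at most $Cr^{-j}$. The linear coefficient integrates to zero under $\mu'$. Summing over $j\ge2$ gives the bound on $g$.

Finally, pairing $N$ with $-N$ gives
$$\Lambda_\ell\ge\int\prod_e(1-Y_e^2S_e^2)^{1/2}\,d\mu'\ge e^{-V},\qquad V=C\varepsilon\sum_eY_e^2/n^2.$$
The last sum has independent bounded terms and bounded mean, so its moments are bounded. ∎

### B.4 The limit of the likelihood ratio

For fixed $h\succeq0$, define
$$Z(h)=\sum_\sigma\rho(\sigma)\,e^{n\langle h,R(\theta,\sigma)\rangle}\prod_\ell\Lambda_\ell(\sigma).$$

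**Lemma 4.** We have $\operatorname{Var}\log Z(h)=O(n)$, also when the sum is restricted to a deterministic set of positive $\rho$-mass. Moreover,
$$
n^{-1}\mathbb E\log Z(0)\to f(0),\qquad \liminf n^{-1}\mathbb E\log Z(h)\ge f(h).
$$

*Proof.* Deleting layer $\ell$ changes $\log Z(h)$ by $\log\nu(\Lambda_\ell)$, where $\nu$ is independent of that layer. This is at most $|g|+V$ in absolute value. The Efron–Stein inequality and Lemma 3 give variance at most $CL\varepsilon^2=Cn$.

**Step 1: A Gaussian model.** For $\beta=0$, let a configuration be $\omega=\sigma$, and put
$$\mathcal K(\omega,\omega')=\tfrac n2\kappa(R(\sigma,\sigma')).$$
For $\beta>0$, let $\omega=(\sigma,M_1,\dots,M_L)$, where the $M_\ell$ have prior $\mu$, and put
$$\mathcal K(\omega,\omega')=\beta\sum_\ell\langle M_\ell,RM'_\ell R^\top\rangle,\qquad R=R(\sigma,\sigma').$$
Let $\mathcal G$ be a centered Gaussian process with covariance $\mathcal K$. For a true configuration $\omega^*$ with labels $\theta$, define
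$$
H(\omega)=\mathcal G(\omega)+\mathcal K(\omega^*,\omega)-\tfrac12\mathcal K(\omega,\omega)+n\langle h,R(\theta,\sigma)\rangle,
$$
$$
H'(\sigma)=\sum_i\big[(h^{1/2}g_i)_{\sigma_i}-\tfrac12h_{\sigma_i\sigma_i}\big],
$$
with independent standard normal vectors $g_i$. First give the labels the prior $\pi^{\otimes n}$, and draw $\omega^*$ from the prior. We claim that $n^{-1}\log\int e^{H+H'}\to f(h)$ in probability.

For $\beta=0$, apply Fact 2 with $k=4$, $t=1/4$, rows $u_{\theta_i}$, and the coupling vector with entries $\mathbb E[N(a,b)N(c,d)]$. Its interaction term is $\kappa(q)/4=\xi(q)$.

For $\beta>0$, take $k=3$ and $m=n+L$, with rows $(u_{\theta_i},0)$ and $(0,\operatorname{vec}M^*_\ell)$. Choose the coupling whose output at $(i,j,\ell)$ is $M^*_\ell(\theta_i,\theta_j)$, and take $2t=\beta m^2/n^2$. Both $\Psi$ and the interaction term involve only the two diagonal blocks. Deleting the off-diagonal blocks cannot increase $\Psi^*$. Write the diagonal blocks as $(n/m)q$ and $(L/m)Q$. After multiplication by $m/n$, the limit is
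$$
\sup_{q,Q\succeq0}\Big\{\tfrac12\langle q,h\rangle-\psi^*(q)+\beta^{-2}\big[\tfrac\beta2\langle Q,q\otimes q\rangle-\psi^*_{\operatorname{vec}N}(Q)\big]\Big\}.
$$
By Fact 1, the supremum of the last term over $Q$ is $\beta^{-2}\psi_{\operatorname{vec}N}(\beta\,q\otimes q)=\xi(q)$. This proves the claim.

**Step 2: Deterministic parameters.** The expected posterior mass of the support of $\rho$ equals its prior mass, which tends to one. On that set, $\rho$ and $\pi^{\otimes n}$ agree up to bounded factors. So we may integrate the labels against $\rho$.

Given $\omega^*$, the law of the integral is unchanged by permuting nodes, permuting layers, or changing signs of the $M^*_\ell$. By Assumption 2, these operations match the random $\omega^*$ to the actual parameters, with $o_P(n)$ label disagreements and, for $\beta>0$, total layer discrepancy $o_P(L)$. This changes $H$ by $o_P(n)$ uniformly in $\omega$.

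The limit $f(h)$ therefore holds for the actual parameters. It also holds in expectation, since the logarithm of the integral has variance $O(n)$. Since $\mathbb Ee^{H'}=1$, Jensen's inequality gives
$$
\liminf n^{-1}\mathbb E\log\int e^{H}\ge f(h),
$$
with convergence to $f(0)$ when $h=0$. It remains to show that $\mathbb E\log Z(h)=\mathbb E\log\int e^H+o(n)$.

**Step 3: Replacing edges when $\beta>0$.** View $Z(h)$ as an integral over $\omega$. Replace the factors $1+Y_eS_e$, one at a time, by $\exp(Y'_eS_e-S_e^2/2)$, where $Y'_e\sim\mathcal N(a_e,1)$. For any probability measure $\nu$ independent of the factor, Taylor expansion shows that the expected logarithm of the $\nu$-average is, in both cases,
$$
a_e\nu(S_e)-\tfrac12\nu(S_e)^2+o(n^{-2}).
$$
The total error is $o(L)=o(n)$.

The reweighting in $\mu'$ also costs $o(L)$. By (12), the resulting Gaussian process has mean and covariance uniformly within $o(n)$ of those of $H$. Gaussian interpolation bounds the difference of the expected log-integrals by the sum of these two discrepancies.

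**Step 4: Replacing layers when $\beta=0$.** An error $o(L)$ is now too large, so we replace whole layers. Lemma 3 gives
$$|\log(1+g)-g+g^2/2|\le C(|g|^3+V^3),$$
so $\mathbb E\log(1+g)=\mathbb Eg-\frac12\mathbb Eg^2+O(\varepsilon^3)$.

Put $\alpha=\sum_e a_eS_e$, $\alpha'=\sum_e a_eS'_e$ and $\gamma=\sum_e(\mathbb EY_e^2)S_eS'_e$. All three are $O(\varepsilon)$. Since $L=O(n^4)$, we have $\varepsilon\log n/n^2=o(\varepsilon^2)$. Independence of the edges then gives
$$
\mathbb E\Lambda_\ell(\sigma)=\int e^{\alpha}\,d\mu'+o(\varepsilon^2),
\qquad
\mathbb E\Lambda_\ell(\sigma)\Lambda_\ell(\sigma')=\iint e^{\alpha+\alpha'+\gamma}\,d\mu'\,d\mu'+o(\varepsilon^2).
$$
Expand to second order. Sign invariance removes the linear terms and the mixed quadratic terms. With (12), this yields
$$
\mathbb E\log\nu(\Lambda_\ell)=\nu(m_\ell)-\tfrac{\varepsilon^2}4\,\nu^{\otimes2}(\kappa(R))+o(\varepsilon^2), \tag{13}
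$$
where
$$m_\ell(\sigma)=\tfrac{\varepsilon^2}2\,\mathbb E\langle N_\ell,R(\theta,\sigma)NR(\theta,\sigma)^\top\rangle^2.$$

Let $\mathcal G_\ell$ be independent centered Gaussian processes with covariance $\frac{\varepsilon^2}2\kappa(R)$. Taylor expansion gives the same formula (13) when $\Lambda_\ell$ is replaced by $\exp(m_\ell+\mathcal G_\ell-\frac12\operatorname{Var}\mathcal G_\ell)$. Replacing all layers therefore costs $o(L\varepsilon^2)=o(n)$.

Finally, $\sum_\ell\mathcal G_\ell$ has covariance $\mathcal K$, and $\sum_\ell m_\ell(\sigma)=\mathcal K(\theta,\sigma)+o(n)$ uniformly in $\sigma$. ∎
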